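# Learning Congruential Context-Free Languages by Deleting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark (2010) proved that the languages of congruential context-free grammars can be learned in polynomial time from membership and equivalence queries. We give a short proof that needs no observation table, no stored contexts and no approximation to the syntactic congruence. The learner proposes every possible rule over the substrings of its positive counterexamples, and deletes one rule for each negative counterexample. To choose the rule, it reads each line of a derivation as a string and finds a step that leaves the language. The same counting argument also proves the polynomial bound for Clark's original algorithm.

## 1 Introduction

Angluin [1] showed how to learn regular languages from a Minimally Adequate Teacher, which answers membership and equivalence queries. Clark [2] extended her method to the congruential context-free grammars, in which any two strings derived from the same non-terminal are interchangeable in every context. His learner approximates the syntactic congruence by a table of substrings and contexts. It builds a grammar from the resulting classes, and responds to overgeneration with a recursive search for a context that splits a class. To our knowledge, the later treatments and generalisations [3,4,5] also maintain a set of test contexts.

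There is an older and more direct way to learn a grammar: guess many rules and delete those that turn out to be wrong [1,6]. There a wrong rule is located by asking whether a given non-terminal should derive a given string. For congruential grammars the corresponding question is whether two strings are congruent, and the teacher does not answer such questions.

We observe that the question need not be asked. If non-terminals are named by strings, then every line of a derivation spells a string, which can be tested with an ordinary membership query. A derivation of a negative counterexample starts inside the language and ends outside it, and the rule used at a crossing must be wrong. This is the counterexample analysis of Rivest and Schapire [7], applied to a derivation instead of a run of an automaton.

After the definitions (Sections 2–4), the proof of learnability consists of one lemma for each kind of counterexample and a count (Sections 5–6.1). The class of languages, the teacher and the parameters of the polynomial are those of [2], and the bound holds at every point of the run. Since Theorem 1 of [2] is phrased in terms of a particular algorithm, Section 6.2 proves that statement as well. The only outside result we use is that context-free parsing takes polynomial time.

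## 2 Notation

Fix a finite alphabet $\Sigma$ and a target language $L\subseteq\Sigma^*$. We write $\lambda$ for the empty string and $Sub(w)$ for the set of non-empty substrings of $w$, so $|Sub(w)|\le |w|^2$.

A *context* $(s,t)\in\Sigma^*\times\Sigma^*$ *separates* $u$ and $v$ if exactly one of $sut$ and $svt$ is in $L$. If no context separates them, they are *congruent*, written $u\equiv v$. This is an equivalence relation. If $u\equiv u'$ and $v\equiv v'$, then $uv\equiv u'v\equiv u'v'$.

A membership query asks whether a string is in $L$. An equivalence query submits a context-free grammar $H$, which, as in [2], may be arbitrary. The teacher either confirms that $L(H)=L$ or returns a counterexample, which is *positive* if it lies in $L\setminus L(H)$ and *negative* if it lies in $L(H)\setminus L$.

## 3 Target Grammars

We follow the conventions of [2]. A grammar may have several initial symbols. It is in Chomsky Normal Form (CNF) if every production has the form $N\to PQ$, $N\to a$ or $N\to\lambda$. A grammar for $L$ is *congruential* if any two terminal strings derived from the same non-terminal are congruent. (Theorem 1 of [2] calls this sub-congruential.)

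Suppose from now on that $L$ has a congruential CNF grammar $G$ with $n$ non-terminals. A *phrase* is a non-empty terminal string derived from some non-terminal of $G$. We use three facts.

1. Every non-empty string of $L$ is a phrase.
2. The phrases lie in at most $n$ congruence classes.
3. Every phrase $u$ with $|u|\ge2$ is the concatenation of two phrases.

The first two are immediate. For the third, take a lowest node with yield $u$ in a derivation tree of $u$. It has two children, and neither yields all of $u$, so both have non-empty yields.

## 4 Hypothesis Grammars

Let $K$ be a finite set of strings, and introduce a non-terminal $\langle x\rangle$ for each $x\in K$. The *rules over $K$* are all the productions

$$\langle x\rangle\to\langle y\rangle\langle z\rangle \qquad\text{and}\qquad \langle x\rangle\to a \qquad (x,y,z\in K,\ a\in\Sigma).$$

There are $|K|^3+|K||\Sigma|$ of them.

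The *reading* $\overline{\alpha}$ of a sequence $\alpha$ of terminals and non-terminals is the string left when the brackets are erased. For instance, $a\langle ab\rangle\langle b\rangle$ reads $aabb$. A rule $\langle x\rangle\to\beta$ is *valid* if $x\equiv\overline{\beta}$.

Given a set $R$ of rejected rules, the grammar $H(K,R)$ has all the rules over $K$ that are not in $R$. Its initial symbols are the $\langle x\rangle$ with $x\in K\cap L$. To handle the empty string we add one fresh initial symbol $E$, whose only production is $E\to\lambda$ if $\lambda\in L$, and which has no production otherwise. Thus $\lambda$ is never a counterexample to $H(K,R)$. The grammar can be written down after $|K|+1$ membership queries.

## 5 Removing Rules

We first deal with overgeneration.

**Lemma 1.** *Given a negative counterexample $w$ to $H(K,R)$, we can use membership queries to find an invalid rule over $K$ that is not in $R$, in time polynomial in $|w|$ and the total size of $K$.*

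*Proof.* Parse $w$ to obtain a derivation

$$\langle x\rangle=\alpha_0\Rightarrow\alpha_1\Rightarrow\dots\Rightarrow\alpha_m=w$$

from an initial symbol. Then $\overline{\alpha_0}=x\in L$ and $\overline{\alpha_m}=w\notin L$. By querying the readings we find an $i$ with $\overline{\alpha_i}\in L$ and $\overline{\alpha_{i+1}}\notin L$. Write this step as $\gamma\langle y\rangle\delta\Rightarrow\gamma\beta\delta$. The context $(\overline{\gamma},\overline{\delta})$ separates $y$ and $\overline{\beta}$, so the rule $\langle y\rangle\to\beta$ is invalid.

Each rule used produces two non-terminals or one letter. Hence $m=2|w|-1$ and each $\alpha_i$ has at most $|w|$ symbols, which gives the time bound. ∎

## 6 Algorithm

Positive counterexamples supply non-terminals, and negative counterexamples remove rules.

> **Algorithm 1.**
>
> Start with $K=R=\emptyset$. While the teacher answers $H(K,R)$ with a counterexample $w$:
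>
> - if $w\in L$, add $Sub(w)$ to $K$;
> - otherwise, add to $R$ the rule found by Lemma 1.
>
> Return $H(K,R)$.

### 6.1 Convergence Proof

**Lemma 2.** *If $R$ contains no valid rule and $w$ is a positive counterexample to $H(K,R)$, then some phrase in $Sub(w)$ is congruent to no member of $K$.*

*Proof.* Suppose instead that each phrase $u\in Sub(w)$ is congruent to some $x_u\in K$. We show by induction on $|u|$ that $\langle x_u\rangle$ derives $u$ in $H(K,R)$. If $u$ is a letter, the rule $\langle x_u\rangle\to u$ is valid, and so is present. Otherwise $u=vv'$ for phrases $v,v'$, and $x_u\equiv vv'\equiv x_vx_{v'}$. So $\langle x_u\rangle\to\langle x_v\rangle\langle x_{v'}\rangle$ is valid, and the inductive hypothesis applies to $v$ and $v'$.

Now $w$ is itself a phrase, and $\langle x_w\rangle$ is initial because $x_w\equiv w$ and $w\in L$. Hence $H(K,R)$ generates $w$, a contradiction. ∎

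**Theorem 1.** *There is a polynomial $p$ with the following property. If $L$ has a congruential CNF grammar with $n$ non-terminals, then Algorithm 1 halts with a grammar for $L$. At every point of the run it has used at most $p(n,\ell)$ steps, where $\ell\ge1$ bounds the lengths of the counterexamples received so far.*

*Proof.* By Lemma 1, $R$ never contains a valid rule. By Lemma 2, each positive counterexample therefore increases the number of congruence classes that contain both a phrase and a member of $K$. So there are at most $n$ positive counterexamples, and $K$ consists of at most $k=n\ell^2$ strings, each of length at most $\ell$.

Each negative counterexample adds to $R$ a new rule over $K$, so there have been at most $k^3+k|\Sigma|$ of them. As $K$ changes at most $n$ times, the algorithm halts, and it halts only on a correct grammar. Each round takes time polynomial in $k$ and $\ell$, by Lemma 1. ∎

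### 6.2 The Table Algorithm

The proof of learnability is now complete. For readers who want the bound for Algorithm 5 of [2] itself, we show that it too can be viewed as deleting rules. We first recall it.

That algorithm keeps a set of strings $K$, initially $\Sigma\cup\{\lambda\}$, and a set of contexts $F$, initially $\{(\lambda,\lambda)\}$. Write $u\sim v$ if no context in $F$ separates $u$ and $v$. A table of membership queries determines this relation on $KK\supseteq K$. The non-terminals of the hypothesis are the sets $[x]=\{u\in KK\mid u\sim x\}$ for $x\in K$, and $[x]$ is initial if $x\in L$. The productions are $[x]\to[y][z]$ for $x,y,z\in K$ with $x\sim yz$, and $[c]\to c$ for $c\in\Sigma\cup\{\lambda\}$.

On a positive counterexample $w$, the algorithm adds $Sub(w)$ to $K$. On a negative one, as long as some initial symbol $X$ derives $w$, it adds $\mathrm{FindContext}(X,(\lambda,\lambda),w)$ to $F$ and rebuilds the hypothesis.

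The call $\mathrm{FindContext}(X,(s,t),u)$ returns $(s,t)$ if this context separates two members of $X$. Otherwise it takes a derivation of $u$ that begins $X\to YZ$, with $Y\Rightarrow^*v$, $Z\Rightarrow^*v'$ and $u=vv'$. It picks $y\in Y\cap K$ and $z\in Z\cap K$ with $yz\in X$. It then recurses on $(Y,(s,v't),v)$ if $syv't\in L$, and on $(Z,(sy,t),v')$ if not.

The choice of derivation is left open in [2]. We take it from a chart parser, which lists the pairs $(X,u)$ with $X\Rightarrow^*u$ and $u\in Sub(w)\cup\{\lambda\}$, justifying each by one production and earlier pairs.

**Theorem 2.** *Theorem 1 also holds for Algorithm 5 of [2].*

*Proof.* Let $R$ be the set of rules $\langle x\rangle\to\beta$ over $K$ with $x\not\sim\overline{\beta}$. This set only grows, and it contains no valid rule. Replacing $\langle x\rangle$ by $[x]$ and $E$ by $[\lambda]$ in derivations shows that the hypothesis generates everything that $H(K,R)$ does. So Lemma 2 again allows at most $n$ positive counterexamples, and $|K|\le k=|\Sigma|+1+n\ell^2$.

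Next we check that each context added to $F$ enlarges $R$. As in [2], every call of FindContext satisfies the invariant that $sut\notin L$ while $sXt$ meets $L$. This holds at the first call. If a call does not return at once, then $sXt\subseteq L$. Thus $u\notin X$, and the derivation does begin with a binary production. The sequence $syzt,\ syv't,\ svv't$ starts in $L$ and ends outside it. The recursion selects the step that leaves $L$, which preserves the invariant.

Each call moves to an earlier pair of the chart and lengthens the context by at most $\ell$. So after at most $k(\ell^2+1)$ calls we obtain a context of polynomial length that separates two members of some $[x]$. It therefore separates $x$ from some $yz\in[x]$ with $y,z\in K$, and the rule $\langle x\rangle\to\langle y\rangle\langle z\rangle$ enters $R$.

Hence at most $k^3$ contexts are added, and each negative counterexample adds at least one. The algorithm halts as in Theorem 1, and its tables, grammars and charts all take polynomial time to compute. ∎

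## 7 Sample Run

Consider Algorithm 1 on the Dyck language, with $a$ and $b$ as the opening and closing brackets. The first hypothesis generates only $\lambda$. If the teacher returns $ab$, then $K=\{a,b,ab\}$. Write $A$, $B$ and $S$ for $\langle a\rangle$, $\langle b\rangle$ and $\langle ab\rangle$. There are 33 rules over $K$, and the new hypothesis generates every string.

Suppose the teacher now returns $bbab$, and the parser finds a derivation that begins as follows.

| Line | Reading | In $L$? |
|---|---|---|
| $S$ | $ab$ | yes |
| $AB$ | $ab$ | yes |
| $ASB$ | $aabb$ | yes |
| $ABAB$ | $abab$ | yes |
| $bBAB$ | $bbab$ | no |

The learner rejects $A\to b$. The derivation also used the invalid rule $S\to BA$, which survives for the moment. This does no harm, since one deletion per counterexample is all the proof needs.

Eight of the 33 rules are valid:

$$S\to AB\mid SS,\qquad A\to AS\mid SA\mid a,\qquad B\to BS\mid SB\mid b.$$

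They are never rejected, and they derive every non-empty Dyck string from $S$. So no further positive counterexample occurs, and the run ends after at most 25 negative ones.

## 8 Discussion

The simplification comes from asking less of a negative counterexample. A table learner has to extract a context that refines its partition. Its proof must therefore define the partition and the grammar built on it, maintain an invariant through the recursive search, and bound both the depth of that search and the size of the table. Section 6.2 shows this work. In Algorithm 1 it is all replaced by Lemma 1, which uses only the fact that a sequence starting in $L$ and ending outside $L$ leaves it at some step. Even the $\lambda$-productions of the target enter only through the third fact of Section 3.

The price is a larger bound on equivalence queries. With $k=n\ell^2$, Algorithm 1 asks $O(k^3)$ of them, against $O(k^2)$ in [2]. On the other hand, binary search in Lemma 1 needs only $O(\log\ell)$ membership queries for each negative counterexample, whereas the bound of [2] allows a table with $O(k^4)$ entries. All these bounds are also polynomial in $|\Sigma|$.

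The ingredients have clear precedents. The theorem is Clark's, and so is the idea behind Lemma 2, that each positive counterexample exposes a new non-terminal of the target [2, Lemmas 4 and 5]. Tracing a false conclusion back to a rule and deleting that rule is due to Shapiro [6]. Angluin [1] applied it to context-free grammars with queries about non-terminals. Ishizaka [8] and Shirakawa and Yokomori [9] replaced those queries by ordinary ones, for simple deterministic and context-deterministic grammars respectively.

Naming non-terminals by substrings, and sorting rules into correct and incorrect ones, are standard in distributional learning [5,10]. Kanazawa and Kappé [11, Lemma 14] characterise congruential grammars by substituting a representative string for each non-terminal in each production, which is the condition we call validity. The search for a change in membership comes from [7], and Clark's FindContext makes a local test of the same kind at each node it visits. What we add is the observation that this search, run on whole lines of a derivation, lets rule deletion work for congruential grammars with no test for congruence, exact or approximate.
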